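# The Price of Monotone Shrinkage in Partial Least Squares

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ridge regression and principal components regression have filter factors that lie in [0, 1] and are ordered like the eigenvalues. The filter factors of partial least squares (PLS) oscillate about one and can be very large. This paper determines, up to absolute constants, how many latent factors the oscillation can save. Consider a predictor matrix of full column rank and an $m$-factor PLS fit that differs from least squares. Let $H$ be the smallest positive integer such that at most $H$ filter factors are farther than $H^2$ from one. We show that the Krylov space of order $62mH$ contains an estimate with filter factors in [0, 1] that fits every principal direction at least as closely as PLS. If a tolerance $\varepsilon\le 1/2$ is allowed, order $1260\,mH\log(1/\varepsilon)$ suffices for filter factors that are also monotone. Both bounds depend on the data only through $H$, and both are attained up to absolute constants by suitable data. The main tool is a theorem on monotone polynomials over arbitrary finite sets of positive numbers.

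*Key words:* anti-shrinkage, conjugate gradients, filter factors, Krylov subspace, monotone approximation, partial least squares, Ritz values

## 1. Introduction

Much of the appeal of PLS lies in its ability to fit collinear data with few latent factors. The way it shrinks is less appealing. Ridge regression (RR) and principal components regression (PCR) multiply the coordinates of the least squares (LS) estimate by filter factors in [0, 1], and shrink most where the predictors vary least. Frank & Friedman (1993) noticed that PLS expands some coordinates. Butler & Denham (2000) and Lingjærde & Christophersen (2000) proved that its filter factors always oscillate about one. One would like to know whether this oscillation is the reason that so few factors are needed.

Later work has described the oscillation in detail (Blazère *et al.*, 2014), and Foschi (2025) has shown that very large expansions occur in ordinary settings. Hucker *et al.* (2025) bound the prediction risk of interpolated PLS by that of linear methods, with constants that depend on the spectrum. Krämer (2005, 2007) found empirically that truncating the filter factors can reduce the error, and suggested building the bounds into the optimization problem that defines PLS. Truncation generally takes the estimate out of the Krylov space, whereas constraints keep it there but worsen the fit. To our knowledge, the number of extra factors needed to recover the fit has not been determined. The classical theory of monotone approximation (Lorentz & Zeller, 1968; DeVore, 1977) does not supply the answer, because it works on an interval, while PLS profits from every gap and cluster in the spectrum.

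Here we find the worst-case order of this number, with no assumption on the positive eigenvalues or on the response. Confining the filter factors to [0, 1] multiplies the number of factors by at most a constant times an index $H$, which can be read off the PLS fit. Making them monotone as well, with tolerance $\varepsilon$, costs a further multiple of $\log(1/\varepsilon)$. Neither order can be improved. In particular, when the PLS filter factors lie in [0, 2] and the tolerance is fixed, the oscillation saves no more than a constant multiple. The monotone estimate can be chosen so that its filter factors depend on the response through a single number.

## 2. Preliminaries

Let $y=Xb+e$, where $X$ is a fixed $n\times p$ matrix of rank $p$. Assumptions on the error vector $e$ are made only in the last parts of theorems 5 and 7. Write $u_i$ and $v_i$ for the left and right singular vectors of $X$, and $\lambda_1\ge\cdots\ge\lambda_p>0$ for the eigenvalues of $X^{\mathrm T}X$. The Fourier coefficients of the response are $f_i=u_i^{\mathrm T}y$. Norms are Euclidean, logarithms are natural, and polynomials have real coefficients.

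The PLS estimate $\hat b_{\rm PLS}$ with $m$ factors minimizes $\|y-Xb\|$ over the Krylov space
$$\mathcal K_m=\operatorname{span}\{X^{\mathrm T}y,\,(X^{\mathrm T}X)X^{\mathrm T}y,\ldots,(X^{\mathrm T}X)^{m-1}X^{\mathrm T}y\}$$
(Helland, 1988). It equals $\hat b_{\rm LS}$ once $m$ reaches the number $M$ of distinct eigenvalues that carry a non-zero Fourier coefficient. Throughout, $1\le m<M$.

The Chebyshev polynomial $T_k$ is defined by $T_k(\cos u)=\cos ku$, and satisfies $T_k(1+x)\ge1+k^2x$ for $x\ge0$. We use three classical inequalities (see Borwein & Erdélyi, 1995). In the first two, $q$ is a polynomial of degree at most $k$.

- *Markov.* If $|q|\le1$ on $[0,1]$, then $|q'|\le2k^2$ on $[0,1]$.
- *Chebyshev.* If $0<\theta<1$ and $|q|\le1$ on $[\theta,1]$, then $|q(0)|\le\{(1+\sqrt\theta)/(1-\sqrt\theta)\}^k$.
- *Bernstein.* A trigonometric polynomial $g$ of degree at most $k$ satisfies $\max|g'|\le k\max|g|$.

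## 3. Filter factors

The elements of $\mathcal K_k$ are exactly the vectors
$$\tilde b=\sum_{i=1}^p\tilde\omega_i\frac{f_i}{\sqrt{\lambda_i}}\,v_i,\qquad \tilde\omega_i=1-Q(\lambda_i),\tag{1}$$
where $Q$ is a polynomial of degree at most $k$ with $Q(0)=1$. We call $(\tilde\omega_i)$ a *$k$-factor filter*. The filter is *bounded* if $0\le\tilde\omega_i\le1$ for all $i$, and *monotone* if
$$1\ge\tilde\omega_1\ge\tilde\omega_2\ge\cdots\ge\tilde\omega_p\ge0.\tag{2}$$
The filter factors of RR and PCR satisfy (2). The fit of (1) is given by
$$\|y-X\tilde b\|^2=\|y-X\hat b_{\rm LS}\|^2+\sum_{i=1}^p(1-\tilde\omega_i)^2f_i^2.\tag{3}$$

The symbol $\omega_i$ is reserved for the filter factors of PLS with $m$ factors. They are given by
$$1-\omega_i=R(\lambda_i),\qquad R(\lambda)=\prod_{j=1}^m\Big(1-\frac{\lambda}{\theta_j}\Big),\tag{4}$$
where $\theta_1>\cdots>\theta_m>0$ are the Ritz values of $X^{\mathrm T}X$ on $\mathcal K_m$ (Lingjærde & Christophersen, 2000, theorems 1 and 2).

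Two summaries of the PLS filter will be needed. The first is
$$\rho=\sum_{j=1}^m1/\theta_j.$$
Its reciprocal is known to act as a ridge parameter (Nemirovskii, 1986; Hucker & Reiß, 2024). Indeed, the product in (4) gives
$$1-\rho\lambda\le R(\lambda)\le\frac1{1+\rho\lambda},\qquad 0\le\lambda\le\theta_m.\tag{5}$$
It also shows that $|R|\le1$ on $[0,2\theta_m]$. For $x\ge0$, the function $R(-x)$ is increasing, convex and at least $1+\rho x$.

The second summary is the *anti-shrinkage index*
$$H=\min\big\{r\in\{1,2,\ldots\}:\ |1-\omega_i|>r^2\text{ for at most }r\text{ indices }i\big\}.\tag{6}$$
Thus $H=1$ if at most one filter factor lies outside $[0,2]$, and $H\le2$ if at most two lie outside $[-3,5]$. We call $i$ *exceptional* if $|1-\omega_i|>H^2$. There are at most $H$ exceptional indices.

## 4. Monotone polynomials on a spectrum

Suppose that a polynomial equals one at the origin and is small on a finite set $E$. We want another such polynomial that is also monotone on $E$.

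Asking for monotonicity on a whole interval is too expensive. For $E=\{1,L\}$ with $L>1$, a quadratic vanishes on $E$. A non-negative polynomial that decreases on $[0,L]$ and falls from 1 to $1/2$ on $[0,1]$, however, has degree at least $\sqrt{L/2}$ by Markov's inequality. One could instead add a decreasing linear function to a high power of the given polynomial, but the power then depends on the gaps in $E$. The following theorem is free of any such dependence.

**Theorem 1**
*Let $E\subset(0,\infty)$ be finite and non-empty, and let $0<\varepsilon\le1/2$. Suppose that a polynomial $P$ of degree at most $d$ satisfies $P(0)=1$ and $|P|\le\varepsilon$ on $E$. Then there is a polynomial $Q$ of degree at most $28d$ such that $Q(0)=1$, $0\le Q\le\varepsilon$ on $E$, and $Q(x)\ge Q(x')$ whenever $x<x'$ belong to $E$.*

*Proof.* See Appendix A.

The next observation allows us to work with positive zeros.

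**Lemma 1**
*In the hypothesis of theorem 1, we may assume that $P(x)=\prod_l(1-s_lx)$ with all $s_l>0$. In that case $x\sum_ls_l\ge1/2$ for all $x\in E$.*

*Proof.* Factorize $P$ in this form with complex $s_l$, and replace each $s_l$ by $\max(\operatorname{Re}s_l,0)$. This does not increase $|1-s_lx|$ for any $x>0$. Factors equal to one are dropped. If $x\sum s_l<1/2$, then $P(x)\ge1-x\sum s_l>1/2$, so $x\notin E$. ∎

For $t>0$, let $d(t)$ be the least degree of a polynomial $P$ with
$$P(-t)=1,\qquad |P|\le1/2\ \text{ on }\{0,\lambda_1,\ldots,\lambda_p\}.\tag{7}$$
This number depends on $X$ and $t$ only. It is non-increasing in $t$, because by lemma 1 we may take $P(\lambda)=\prod_l\{1-s_l(\lambda+t)\}$, which is at least one to the left of $-t$. Theorem 1, with the origin moved to $-t$, provides a polynomial $Q_t$ such that
$$\deg Q_t\le28d(t),\qquad Q_t(-t)=1,\qquad 0\le Q_t(\lambda_1)\le\cdots\le Q_t(\lambda_p)\le1/2.\tag{8}$$

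## 5. What the oscillation saves

### 5.1. Two examples

The first example shows that large expansions can save many factors. Fix an integer $r\ge2$. Let the eigenvalues be $\sin^2\{j\pi/(2r)\}$, $j=1,\ldots,r$, with the smallest repeated $100r^5$ times, and let $y=\sum_iu_i$. Since $\lambda_p\ge r^{-2}$, the one-factor filter $\lambda_i/\lambda_p$ has a residual sum of squares of at most $r^5$. One PLS factor therefore accounts for at least 99% of $\|y\|^2=p$.

Now take a bounded filter (1) with $k<r/\pi$. The even trigonometric polynomial $g(u)=Q(\sin^2u)-1/2$ has degree at most $2k$, and $|g|\le1/2$ at all multiples of $\pi/(2r)$. With $A=\max|g|$, Bernstein's inequality gives $|g''|\le4k^2A$. Expanding about a maximum of $|g|$ to the nearest such multiple gives $1/2\ge7A/8$. Expanding about zero then gives
$$\tilde\omega_p=g(0)-g\{\pi/(2r)\}\le A/2\le2/7.$$
By (3), more than half of $\|y\|^2$ is left unexplained. A bounded filter thus needs at least a constant times $p^{1/5}$ factors to do the work of one PLS factor.

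The second example shows that monotonicity has a cost of its own. Let the eigenvalues form a fine grid in $[1,3/2]$ with $\lambda_p=1$, and let $y$ be very close to $u_p$. One PLS factor gives an almost perfect fit, with $\omega_i\approx\lambda_i$ and $H=1$. The bounded two-factor filter with $Q(\lambda)=(1-\lambda)^2$ also fits almost perfectly. A monotone filter with $\tilde\omega_p\ge1-\varepsilon$, however, must have $0\le Q\le\varepsilon$ at every eigenvalue. On a sufficiently fine grid, Chebyshev's inequality forces a degree of order $\log(1/\varepsilon)$.

### 5.2. Few factors force large deviations

We first turn the PLS polynomial into a rough substitute for a ridge filter. The auxiliary polynomial $\Gamma$ below goes back to Nemirovskii (1986). Reusing a conjugate gradient polynomial as a preconditioner is an idea found in O'Leary (1991).

**Lemma 2**
*Let $B>0$ satisfy $R(-B)\ge2H^2$. There is a polynomial $W$ of degree at most $2m-1$, with $W(0)=0$, such that*

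*(a) $W(\lambda)\ge\lambda/\{4(\lambda+B)\}$ for all $\lambda\ge0$;*

*(b) $W(\lambda_i)\le1$ for every non-exceptional $i$;*

*(c) $W(-t)\le-t/(4B)$ for $0<t<B$.*

*Proof.* Write $\theta=\theta_m$, and put
$$\Gamma(\lambda)=\Big(1-\frac\lambda\theta\Big)\prod_{j<m}\Big(1-\frac{\lambda}{\theta_j}\Big)^2,\qquad\gamma=\Gamma(-B)=\frac{\theta R(-B)^2}{\theta+B}\ge R(-B)\ge2.$$
Define the polynomial
$$W(\lambda)=\frac{\lambda\{1-\Gamma(\lambda)/\gamma\}}{2(\lambda+B)}.$$
Since $\Gamma\le1$ on $[0,\infty)$, (a) holds.

For (b), it suffices to show that $|\Gamma(\lambda)|\le\gamma$ whenever $\lambda\ge0$ and $|R(\lambda)|\le H^2$. If $\lambda\le B$, then $|\Gamma(\lambda)|\le\Gamma(-\lambda)\le\gamma$. If $\lambda\le2\theta$, then $|\Gamma(\lambda)|\le1$. In the remaining case $3(\lambda-\theta)\ge B+\theta$, and so
$$|\Gamma(\lambda)|=\frac{\theta R(\lambda)^2}{\lambda-\theta}\le\frac{3\theta H^4}{B+\theta}\le\gamma.$$

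Finally, convexity of $x\mapsto\Gamma(-x)$ on $[0,B]$ gives $\Gamma(-t)\le1+(\gamma-1)t/B$. Hence $1-\Gamma(-t)/\gamma\ge(B-t)/(2B)$, which proves (c). ∎

**Theorem 2**
*We have $d(1/\rho)\le6mH$. Consequently, for every positive integer $r<d(1/\rho)/(6m)$, more than $r$ of the PLS filter factors satisfy $|1-\omega_i|>r^2$.*

*Proof.* Take $t=1/\rho$ and $B=2H^2/\rho$. Then $R(-B)\ge1+\rho B>2H^2$, and lemma 2 gives $W(-t)\le-1/(8H^2)$. Following the usual treatment of outlying eigenvalues (Axelsson & Lindskog, 1986), set
$$P=T_{2H}(1-2W)\prod_{i:\,W(\lambda_i)>1}\Big(1-\frac{W}{W(\lambda_i)}\Big).$$
The product has at most $H$ terms by lemma 2(b), so $\deg P\le3H(2m-1)$.

At each of the points $0,\lambda_1,\ldots,\lambda_p$, either $0\le W\le1$ and $|P|\le1$, or $W>1$ and $P=0$. At $-t$, every term of the product is at least one, whence
$$P(-t)\ge T_{2H}\{1+1/(4H^2)\}\ge2.$$
Thus $P/P(-t)$ satisfies (7). The last statement follows from (6), since $r<H$. ∎

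Lingjærde & Christophersen (2000) bounded the amount of expansion from above. Theorem 2 works in the opposite direction. If PLS reaches the level $1/\rho$ with far fewer than $d(1/\rho)$ factors, then many of its filter factors must be far from one, whatever the response may be.

### 5.3. Removing the expansion

**Theorem 3**
*There is a bounded $k$-factor filter, with $k\le62mH$, such that*
$$1-\tilde\omega_i\le|1-\omega_i|,\qquad i=1,\ldots,p.$$

*Proof.* Choose $B>0$ with $R(-B)=2H^2$, and take $W$ from lemma 2.

Suppose that $i$ is exceptional. Then $\lambda_i>2\theta_m$, and comparison of the terms $j=m$ in (4) gives
$$R(-\lambda_i)\ge|R(\lambda_i)|+2>H^2+2.$$
By convexity, $R(-B/2)\le H^2+1/2$. Therefore $\lambda_i>B/2$, and $W(\lambda_i)\ge1/12$ by lemma 2(a).

For an integer $\ell\ge1$, consider the Fejér polynomial
$$\phi_\ell(w)=\frac{1-T_\ell(1-2w)}{2\ell^2w},$$
which has degree $\ell-1$. At $w=\sin^2u$ it equals $\{\sin\ell u/(\ell\sin u)\}^2$. Hence $\phi_\ell(0)=1$, and $0\le\phi_\ell(w)\le\min\{1,1/(\ell^2w)\}$ on $(0,1]$. Let $J=\{j:\theta_j<B/2\}$ and $\ell_j=\lceil\sqrt{8B/\theta_j}\,\rceil$, and define
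$$Y=R\,(1-W)^{6H}\prod_{j\in J}\phi_{\ell_j}(W)\prod_{i\text{ exceptional}}\Big\{\Big(1-\frac W{W(\lambda_i)}\Big)(1-W)^4\Big\}.$$
Then $Y(0)=1$, and $Y$ vanishes at the exceptional eigenvalues.

Let $\lambda$ be any other eigenvalue, so that $w=W(\lambda)$ lies in $(0,1]$. Each expression in braces has modulus at most $\max(1,12w)(1-w)^4\le1$. It follows that $|Y(\lambda)|\le|R(\lambda)|$. We claim that $|Y(\lambda)|\le1$ as well.

If $\lambda>B$, then $w\ge1/8$, and
$$|R(\lambda)|(1-w)^{6H}\le H^2e^{-3H/4}\le1.$$
If $\lambda\le B$, then $w\ge\lambda/(8B)$. For $j\in J$ this gives $\phi_{\ell_j}(w)\le\min(1,\theta_j/\lambda)$, while $|1-\lambda/\theta_j|\le\max(1,\lambda/\theta_j)$. For $j\notin J$ we have $|1-\lambda/\theta_j|\le1$. Multiplying these bounds proves the claim.

The filter $\tilde\omega_i=1-Y(\lambda_i)^2$ is therefore bounded and satisfies the stated inequality. It remains to count the degree. For $x,z\ge2$ we have $\sqrt x+\sqrt z\le\{(1+x)(1+z)-1\}^{1/2}$. By induction,
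$$\sum_{j\in J}\sqrt{B/\theta_j}\le\Big\{\prod_{j\in J}(1+B/\theta_j)\Big\}^{1/2}\le\sqrt{R(-B)}=\sqrt2\,H.$$
Thus $\sum_{j\in J}(\ell_j-1)\le4H$, and
$$\deg Y\le m+(6H+4H+5H)(2m-1)\le31mH.\qquad∎$$

### 5.4. Restoring the order

**Theorem 4**
*Let $0<\varepsilon\le1/2$ and $s=\lceil6\log(1/\varepsilon)\rceil$. There is a monotone $k$-factor filter, with $k\le1260\,mH\log(1/\varepsilon)$, such that*

*(a) $1-\tilde\omega_i\le\max(|1-\omega_i|,\varepsilon)$ for all $i$;*

*(b) $\tilde\omega_i\le s\,\omega_i$ whenever $\lambda_i\le\theta_m$.*

*The filter can be chosen to depend only on $X$, $\rho$ and $\varepsilon$.*

*Proof.* Let $t=1/\rho$, take $Q_t$ from (8), and put
$$G(\lambda)=\frac{\lambda}{\lambda+t}\{1-Q_t(\lambda)\}.$$
This is a polynomial with $G(0)=0$, and $\deg G\le168mH$ by theorem 2. On the spectrum it is a product of two non-negative, non-decreasing functions. With $x_i=\rho\lambda_i$, we have
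$$\frac{x_i}{2(1+x_i)}\le G(\lambda_i)\le\frac{x_i}{1+x_i}.\tag{9}$$
Hence $\tilde\omega_i=1-\{1-G(\lambda_i)\}^s$ is a monotone filter. The bound on $k$ follows from $s\le7.5\log(1/\varepsilon)$.

If $x_i\ge1/2$, then $G(\lambda_i)\ge1/6$, and $1-\tilde\omega_i\le e^{-s/6}\le\varepsilon$. If $x_i<1/2$, then $\lambda_i<\theta_m$ and $G(\lambda_i)\ge x_i/3$. Since $s\ge6\log2$, convexity of $4^{-x}$ and (5) give
$$1-\tilde\omega_i\le4^{-x_i}\le1-x_i\le1-\omega_i.$$
This proves (a). For $\lambda_i\le\theta_m$, (9) and (5) give $\tilde\omega_i\le sG(\lambda_i)\le s\omega_i$. ∎

Part (b) shows that the fit is not obtained by giving up the shrinkage. Below the smallest Ritz value, the new filter factors exceed those of PLS by at most the multiple $s$.

The two theorems apply directly to constrained versions of PLS of the kind suggested by Krämer (2005). Let $\hat b_{\rm B}^{(k)}$ and $\hat b_{\rm Mon}^{(k)}$ minimize $\|y-X\tilde b\|$ over the bounded and the monotone $k$-factor filters, respectively. Both problems are convex quadratic programs.

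**Corollary 1**
*If $k\ge62mH$, then $\|y-X\hat b_{\rm B}^{(k)}\|\le\|y-X\hat b_{\rm PLS}\|$. If $0<\varepsilon\le1/2$ and $k\ge1260\,mH\log(1/\varepsilon)$, then*
$$\|y-X\hat b_{\rm Mon}^{(k)}\|^2\le\|y-X\hat b_{\rm PLS}\|^2+\varepsilon^2\|y\|^2.$$

*Proof.* Insert the filters of theorems 3 and 4 in (3). ∎

A variant of the construction gives a linear estimator with a risk guarantee. Let $w_i=\lambda_i/(\lambda_i+t)$ be the filter factors of the ridge estimator $\hat b_{\rm RR}$ with parameter $t$.

**Theorem 5**
*For every $t>0$ and every integer $s\ge1$, there is a monotone $k$-factor filter, depending only on $X$, $t$ and $s$, such that $k\le28(s+8)d(t)$ and*
$$w_i-2^{-s}w_i(1-w_i)\le\tilde\omega_i\le w_i,\qquad i=1,\ldots,p.\tag{10}$$
*In particular, $k\le168(s+8)mH$ when $t\ge1/\rho$. If $t$ and $s$ are non-random and $e$ has mean zero and finite variances, then for all $b$ and all $i$,*
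$$\mathrm E\{v_i^{\mathrm T}(\tilde b-b)\}^2\le(1+2^{-s})^2\,\mathrm E\{v_i^{\mathrm T}(\hat b_{\rm RR}-b)\}^2.$$

*Proof.* Take $P(\lambda)=\prod_l\{1-s_l(\lambda+t)\}$ of degree $d(t)$, with all $s_l>0$, satisfying (7). Since $|P(0)|\le1/2$, lemma 1 gives $t\sum s_l\ge1/2$, and so $P(-2t)\ge3/2$. Hence $\{P/P(-2t)\}^4\le1/4$ on the set $\Lambda=\{-t,\lambda_1,\ldots,\lambda_p\}$.

By theorem 1, with the origin at $-2t$, there is a polynomial $q$ of degree at most $112d(t)$ such that $q(-2t)=1$ and $q$ is non-increasing on $\Lambda$, with values in $[0,1/4]$. The polynomial $q_1=(1-q)(1+2q)$ vanishes at $-2t$, and is positive and non-increasing on $\Lambda$. Therefore
$$Z(\lambda)=\frac{t\,q_1(\lambda)}{(\lambda+2t)\,q_1(-t)}$$
is a polynomial that is non-increasing on $\Lambda$, with $Z(-t)=1$ and $0\le Z(\lambda_i)\le1-w_i$.

Let $\tilde\omega_i$ be the value at $\lambda_i$ of the polynomial
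$$\frac{\lambda}{\lambda+t}\{1-Q_t(\lambda)^sZ(\lambda)\}.$$
By (8), this is a monotone filter of degree at most $(28s+224)d(t)$, and it satisfies (10). The second bound on $k$ follows from theorem 2, since $d(t)$ is non-increasing.

For a non-random filter, the mean squared error along $v_i$ is
$$(1-\tilde\omega_i)^2(v_i^{\mathrm T}b)^2+\tilde\omega_i^2\operatorname{var}(u_i^{\mathrm T}e)/\lambda_i.$$
The last claim follows because (10) implies $0\le\tilde\omega_i\le w_i$ and $1-\tilde\omega_i\le(1+2^{-s})(1-w_i)$. ∎

Summing over $i$, with weights 1 or $\lambda_i$, gives the same comparison for estimation risk and for in-sample prediction risk.

### 5.5. Can fewer factors suffice?

The orders in theorems 3 and 4 cannot be improved, even if only the total fit is to be matched.

**Theorem 6**
*Let $m$ and $h$ be positive integers, and let $0<\varepsilon\le1/6$. There are data $(X,y)$, with distinct eigenvalues, non-zero Fourier coefficients and $M>m$, for which PLS with $m$ factors has $H\le h$ and $\|y-X\hat b_{\rm PLS}\|\le\varepsilon\|y\|$, while*

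*(a) every bounded $k$-factor filter with $\|y-X\tilde b\|^2\le\|y\|^2/8$ has $k\ge mh/2$;*

*(b) every monotone $k$-factor filter with $\|y-X\tilde b\|^2\le2\varepsilon^2\|y\|^2$ has $k\ge mh\log(1/\varepsilon)/5$.*

*Proof.* The polynomial
$$R_0(\lambda)=\frac{T_m(1-2\lambda)-\cos(2/h)}{1-\cos(2/h)}$$
has $R_0(0)=1$ and $m$ simple zeros in $(0,1)$. The smallest zero is $\theta=\sin^2\{1/(mh)\}$. On $[0,1]$ we have $-h^2<-\cot^2(1/h)\le R_0\le1$.

Let $K=\lceil mh\log(1/\varepsilon)\rceil$. It suffices to consider $k\le K$. Choose as spectrum a finite subset of $(0,1]$, with more than $m$ points, that contains the zeros of $R_0$ and avoids the points where $R_0=1$. By Markov's inequality, it can be taken so dense that the following holds on each of the intervals $[0,1]$ and $[\theta,1]$: the maximum modulus of any polynomial of degree at most $K$ is at most twice its maximum modulus over the eigenvalues in that interval.

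Let $y=\sum f_iu_i$, where $f_i=1$ at $\theta$, $f_i=m^{-1/2}$ at the other zeros of $R_0$, and $f_i=\eta$ elsewhere. The PLS polynomial minimizes $\sum Q(\lambda_i)^2f_i^2$ subject to $\deg Q\le m$ and $Q(0)=1$. At $\eta=0$ the normal equations of this problem are non-singular, and the solution is $R_0$. By continuity, for small $\eta>0$ we have $|1-\omega_i|<h^2$ for all $i$, $\|y-X\hat b_{\rm PLS}\|\le\varepsilon\|y\|$, and $\|y\|^2\le2$.

In case (a), the polynomial $Q$ in (1) has $Q(\theta)\le1/2$ by (3), and $|Q-1/2|\le1$ on $[0,1]$. Markov's inequality gives
$$1/2\le Q(0)-Q(\theta)\le2k^2\theta\le2k^2/(mh)^2.$$

In case (b), $Q(\theta)\le2\varepsilon$. By monotonicity, $0\le Q\le2\varepsilon$ at every eigenvalue in $[\theta,1]$, so $|Q-\varepsilon|\le2\varepsilon$ on that interval. Chebyshev's inequality gives
$$\varepsilon^{-1/2}\le\frac{1-\varepsilon}{2\varepsilon}\le\Big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\Big)^k\le\exp\Big(\frac{5k}{2mh}\Big).$$
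The first step uses $\varepsilon\le1/6$. The last uses $\log\{(1+\sin u)/(1-\sin u)\}\le5u/2$ for $0\le u\le1$, which follows from convexity and the values at the end points. ∎

### 5.6. Bounds on the index

The index $H$ can be large only if the PLS fit is far from the LS fit, on the scale of the small Fourier coefficients. Put
$$S=\|X(\hat b_{\rm LS}-\hat b_{\rm PLS})\|^2=\sum_i(1-\omega_i)^2f_i^2.$$

**Theorem 7**
*(a) If all $f_i\ne0$, then $H\le1+(S/\min_if_i^2)^{1/5}$.*

*(b) Suppose that $e\sim N(0,\tau^2I)$ with $\tau>0$, that $m$ is fixed and smaller than the number of distinct eigenvalues, and that $0<\alpha<1$. Then for every $b$, with probability at least $1-\alpha$,*
$$H\le1+\max\big\{(27S/\tau^2)^{1/5},\ 2m\log(p+1)+\log(1/\alpha)\big\}.$$

*Proof.* We may assume that $r=H-1\ge1$. By (6), the set $I=\{i:|1-\omega_i|>r^2\}$ has more than $r$ elements. Also $S\ge r^4\sum_{i\in I}f_i^2$, which gives (a).

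Since $R$ has only real zeros, $|R|$ is unimodal between consecutive zeros and increasing beyond the largest. It is at most one on $[0,\theta_m]$. Hence $I$ is a union of at most $m$ runs of consecutive integers, and there are at most $(p+1)^{2m}$ such sets.

The $f_i$ are independent normal variables with variance $\tau^2$. Whatever their means, $\mathrm E\exp(-27f_i^2/\tau^2)\le55^{-1/2}<\exp(-2)$. Thus, for a fixed set $A$,
$$\Pr\Big(\sum_{i\in A}f_i^2\le\tau^2|A|/27\Big)\le\exp(-|A|).$$
Let $r_0=2m\log(p+1)+\log(1/\alpha)$. With probability at least $1-\alpha$, this event fails for every union $A$ of at most $m$ runs with $|A|\ge r_0$. Then either $r<r_0$ or $S\ge\tau^2r^5/27$. ∎

Since $S\le\sum f_i^2$, part (a) gives $H\le1+p^{1/5}$ when all $|f_i|$ are equal. For such responses, theorem 3 limits the saving from expansion to a multiple of order $p^{1/5}$. The first example of section 5.1 attains this order with $m=1$.

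## 6. Final remarks

Table 1 collects the main bounds. They separate two features of PLS that are usually discussed together. Filter factors outside [0, 1] can reduce the number of latent factors by more than a constant multiple only when many of them are very far outside. The lack of order can give a further logarithmic saving, because a monotone filter that is accurate at one eigenvalue must be accurate at all larger ones.

Table 1. *Number of factors needed to match the fit of PLS with $m$ factors, over data with $H\le h$, for $0<\varepsilon\le1/6$*

| Filter | Allowed increase in residual sum of squares | Always sufficient | Necessary for some data |
|---|---|---|---|
| Bounded | $0$ | $62\,mh$ | $mh/2$ |
| Monotone | $\varepsilon^2\lVert y\rVert^2$ | $1260\,mh\log(1/\varepsilon)$ | $mh\log(1/\varepsilon)/5$ |

The constants have not been optimized, and the upper bounds are informative only when they are smaller than $p$. They concern the order of the Krylov space, and make no claim about the cost of finding the filters, which use the eigenvalues of $X^{\mathrm T}X$. The comparisons with PLS concern fit and filter factors. The only risk comparison proved here is the one with RR in theorem 5. We do not know whether the term $m\log(p+1)$ in theorem 7(b) is necessary.

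Theorem 1 makes no reference to regression. It says that, for any positive definite matrix, a polynomial iteration that reduces every error component by a factor $\varepsilon\le1/2$ can be replaced by one of at most 28 times the degree that does the same, never overshoots, and damps the components in the order of their eigenvalues. It would be interesting to know the best constant.

## Appendix A

### Proof of theorem 1

We first build a polynomial $F$ whose size on $E$ decays with the number of zeros passed. To each zero we then attach a polynomial that steps downwards where $|F|$ rises. A weighted sum of these steps absorbs all the oscillation of $F^4$ on $E$.

*Step 1: a decaying polynomial.* By lemma 1, take $P(x)=\prod_l(1-s_lx)$ with $s_l>0$, and put $a=\sum s_l$. Then $ax\ge1/2$ on $E$. The polynomial
$$Z(x)=\frac{1-P(x)}{ax}$$
has $Z(0)=1$. Its zeros $z$ have positive real part, because $|P(z)|>1$ when $\operatorname{Re}z\le0$ and $z\ne0$. Counted with multiplicity, they satisfy
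$$\sum_z\frac1z=-Z'(0)=\frac1a\sum_{l<l'}s_ls_{l'}\le\frac a2.$$
Put $\tilde Z(x)=\prod_z\{1-x\operatorname{Re}(1/z)\}$, so that $|\tilde Z|\le|Z|$ on the real line, and let
$$F=(2\varepsilon)^{-6}P^6\tilde Z.$$
This polynomial has degree $N\le7d$, and $F(0)=(2\varepsilon)^{-6}\ge1$. Its zeros are positive, and the sum $a_1$ of their reciprocals is at most $13a/2$. For $x\in E$ we have $|F(x)|\le3/(128ax)$, and hence
$$|F(x)|<1/6,\qquad a_1x\,|F(x)|\le39/256<1/6.$$

As $E$ is finite, we may perturb the zeros, keeping $F(0)$ fixed and both quantities below $1/6$, so that they become simple. Denote them by $0<x_1<\cdots<x_N$. Since $l\le a_1x_l$, we obtain
$$|F(x)|<\frac1{6l}\qquad\text{whenever }x\in E\text{ and }x>x_l.\tag{11}$$

*Step 2: inverse branches.* All critical points and critical values of $F$ are real. Fix $l$, and choose the sign so that $\pm F$ increases through $x_l$. Let $g_l$ be the inverse of $\pm F$ on the maximal open interval of increase containing $x_l$.

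The open upper half-plane $\mathbb C_+$ is simply connected and contains no critical value, so $g_l$ continues analytically to $\mathbb C_+$. It takes no real value there, because $F$ is real on the real line. Since $g_l'>0$ on its real domain, it follows that $g_l$ maps $\mathbb C_+$ into $\mathbb C_+$. For $w\in\mathbb C_+$ and real $x$, define
$$A_l(w,x)=1-\frac1\pi\arg\{g_l(w)-x\}\in(0,1).$$
This function is harmonic in $w$ and decreasing in $x$.

Suppose that $g_l$ maps a real interval $(v,v')$ into $(x,x')$. The bounded, non-negative harmonic function $A_l(w,x)-A_l(w,x')$ then tends to one at every point of $(v,v')$. By the maximum principle, it dominates the harmonic measure of $(v,v')$ in $\mathbb C_+$. This is the argument of Löwner's lemma (see Ahlfors, 1973). At $w=\mathrm i$ it yields
$$A_l(\mathrm i,x)-A_l(\mathrm i,x')\ge\frac{\arctan v'-\arctan v}{\pi}.\tag{12}$$

*Step 3: polynomial steps.* We claim that, for real $x$,
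$$S_l(x)=\{1-F(x)^4\}A_l(\mathrm i,x)+F(x)^4\int_1^\infty4t^{-5}A_l(\mathrm it,x)\,dt\tag{13}$$
is a polynomial of degree less than $4N$.

We replace the Cauchy kernel by a polynomial, as in Hermite's interpolation formula (see Walsh, 1969). With $z=z(t)=g_l(\mathrm it)$ we have $F(z)^4=t^4$. Therefore
$$\Big\{1-\frac{F(x)^4}{t^4}\Big\}\frac{\partial}{\partial t}A_l(\mathrm it,x)=-\frac1\pi\operatorname{Im}\Big\{\frac{z'(t)}{t^4}\cdot\frac{F(z)^4-F(x)^4}{z-x}\Big\}.$$
The right-hand side is a polynomial in $x$ of degree less than $4N$, with coefficients continuous in $t$. Integrate by parts over $1\le t\le T$, change the sign, and add the constant $A_l(\mathrm iT,0)$. This shows that
$$\{1-F(x)^4\}A_l(\mathrm i,x)+F(x)^4\int_1^T4t^{-5}A_l(\mathrm it,x)\,dt+A_l(\mathrm iT,0)-\Big\{1-\frac{F(x)^4}{T^4}\Big\}A_l(\mathrm iT,x)$$
is a polynomial of degree less than $4N$.

As $T\to\infty$ we have $|z(T)|\to\infty$, so $A_l(\mathrm iT,0)-A_l(\mathrm iT,x)\to0$. The displayed polynomials therefore converge pointwise to $S_l$. A pointwise limit of polynomials of degree less than $4N$ is again such a polynomial, which proves the claim.

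*Step 4: construction of $Q$.* Let $c_l=l^{-3}/\sum_{j=1}^Nj^{-3}$, so that $\sum c_l=1$ and $c_l\ge4/(5l^3)$. Put
$$\Phi(x)=\sum_{l=1}^Nc_lA_l(\mathrm i,x),\qquad\Psi(x)=\sum_{l=1}^Nc_l\int_1^\infty4t^{-5}A_l(\mathrm it,x)\,dt.$$
Both functions decrease on the real line and take values in $[0,1]$. By (13),
$$Q_0=\sum_lc_lS_l+3F^4=(1-F^4)\Phi+F^4(\Psi+3)$$
is a polynomial of degree at most $4N\le28d$. On $E$ we have $0\le Q_0\le1+3F^4\le3/2$. With $\kappa=1/(2\varepsilon)\ge1$, we have $F(0)^4=\kappa^{24}$, and so
$$Q_0(0)\ge(1-\kappa^{24})+3\kappa^{24}\ge1+2\kappa^2\ge3\kappa.$$
Hence $Q=Q_0/Q_0(0)$ satisfies $Q(0)=1$, and $0\le Q\le\varepsilon$ on $E$.

*Step 5: monotonicity.* Let $x<x'$ belong to $E$, and write $v=|F(x)|$ and $v'=|F(x')|$. Then
$$Q_0(x)-Q_0(x')=(1-v^4)\{\Phi(x)-\Phi(x')\}+v^4\{\Psi(x)-\Psi(x')\}-(v'^4-v^4)\{\Psi(x')+3-\Phi(x')\}.\tag{14}$$
The first two terms are non-negative, and the last expression in braces lies in $[2,4]$. This settles the case $v'\le v$.

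Suppose that $v'>v$. As $|F|$ decreases on $(0,x_1]$, we must have $x'>x_1$. Let $x_l$ be the largest zero below $x'$. To the right of $x_l$, the function $|F|$ rises to a single maximum and falls to the next zero, or rises for ever if $l=N$. Hence, for $v<w<v'$, the point $g_l(w)$ is defined and is the first point after $x_l$ at which $|F|=w$. In particular, $g_l(w)<x'$. Moreover $|F|\ge w>v$ on $[g_l(w),x']$, so $x<g_l(w)$.

Thus (12) applies. Since $v<v'<1/6$, the first term of (14) is at least
$$\frac{4}{5l^3}\cdot\frac{1-v^4}{\pi(1+v'^2)}\,(v'-v)\ge\frac{4}{5l^3}\cdot\frac{35}{36\pi}\,(v'-v)\ge\frac{v'-v}{5l^3}.$$
By (11), the term subtracted in (14) is at most
$$16v'^3(v'-v)\le\frac{2(v'-v)}{27l^3}.$$
Since $2/27<1/5$, we conclude that $Q_0(x)\ge Q_0(x')$. ∎
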